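\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}[1]{\operatorname{Var}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}

\title{Decay of 1-Lipschitz Networks at Initialization:\\ A Proof by Symmetry and Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the decay theorem of Juston et al.\ for ReLU networks built from Almost-Orthogonal-Layers (AOL) or feedforward SDP-based Lipschitz Layers (SLL). The theorem says that the scale of the initial weights has no effect, and that each layer passes on at most half of the variance it receives. The proof uses two facts: the rescaled matrix has the sign and permutation symmetries of the original one, and its rows and columns have length at most one. It needs no densities, special functions or approximations, and it covers all layer widths and all symmetric weight laws without an atom at zero. A separate section recovers the finer, width-dependent estimates for the Generalized Normal Distribution. These were originally derived for a ratio of expectations that stands in for the weight variance. We prove them for that ratio in all cases, and we also bound the true variance.
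\end{abstract}

\section{Introduction}

A deep classifier can be misled by a very small change to its input. If the network is 1-Lipschitz, its output margin certifies a radius within which no such attack exists. Almost-Orthogonal-Layers \citep{Prach2022} and SDP-based Lipschitz Layers \citep{Araujo2023} enforce this property by a diagonal rescaling of each weight matrix.

\citet{Juston2025} showed that this rescaling defeats the usual random initialization. For weights drawn from a Generalized Normal Distribution (GND) of any scale, and for square layers, their main result is
\begin{equation}\label{eq:main}
\Var{y_L}\le 2^{-(L-1)}\Var{y_1}+2\Var{b},
\end{equation}
where $y_L$ is the output of layer $L$ and $b$ is a bias. They reach \eqref{eq:main} by estimating the variance of a rescaled weight from the distributions of squares and products of weights. This article shows that none of those distributions is needed.

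\begin{itemize}
\item The layer variance recursion is derived exactly from symmetry, without assuming that the rescaled weights or the activations are independent (Section~\ref{sec:ff}).
\item The bound \eqref{eq:main} is deduced from the 1-Lipschitz property itself, for arbitrary widths and with no moment condition on the weights. The decay of gradients and the loss of the input follow in the same way (Section~\ref{sec:tw}).
\item The width-dependent GND estimates are obtained from the Jensen and Cauchy--Schwarz inequalities, for all symmetric unimodal laws of finite variance (Section~\ref{sec:gnd}).
\end{itemize}
The whole proof of the main result consists of Theorems~\ref{th:sym}--\ref{th:decay}.

\section{Related Work}

Choosing an initialization by following the variance through the layers goes back to \citet{Glorot2010}. \citet{He2015} adapted the method to the ReLU, which halves the second moment of a symmetric variable. \citet{Hanin2020} made the gradient computation rigorous at finite width by flipping the signs of weights and biases. We borrow both ideas.

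\citet[Theorem 1]{Prach2022} proved that the AOL rescaling produces a contraction, and we repeat their short argument. They also described qualitatively how norm-bounded layers shrink activations and gradients, and they used identity or orthogonal initial weights. \citet{Anil2019} had earlier identified the loss of gradient norm caused by the ReLU in such networks. \citet{Araujo2023} placed AOL in the SLL family, where it is the feedforward layer with all scaling parameters $q_i$ equal to $1$.

The closest work is \citet{Juston2025}, the only earlier derivation of \eqref{eq:main} that we know. It uses Beta laws, Bessel functions and Mellin transforms, and it develops characteristic functions in terms of Fox $H$-functions. Two of its steps are approximations. The expectation of a ratio is replaced by the ratio of expectations, and the proof of its Theorem 8 treats central limit scaling as an identity. Its Section 4.1 contains, for normal weights, the column half of our Theorem~\ref{th:upper}. The sequel \citep{Juston2026} studies a different parameterization and cites the decay result.

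The comparison inequalities of Theorem~\ref{th:khin} are not new in substance. They and their proofs are adapted from \citet{Latala1995} and \citet{ENT2018a,ENT2018b}.

\section{Layer Variance With Bias}\label{sec:ff}

Write $s_+=\max(s,0)$, applied to vectors coordinatewise, and let $\|\cdot\|$ be the Euclidean norm. The network is
\[
y_l=\bar W_lx_l+b_l,\qquad x_{l+1}=(y_l)_+\qquad(l\ge1),
\]
where $W_l\in\mathbb R^{d_l\times n_l}$, $n_{l+1}=d_l$, and the bar denotes the rescaling
\[
\bar W=WT^{-1/2},\qquad T=\operatorname{diag}\Big(\sum_j|(W^\top W)_{ij}|\Big).
\]
As in \citet{Juston2025}, this is AOL, or SLL initialized at $q_i=1$. We assume the following.
\begin{itemize}
\item The entries of $W_l$ are IID, symmetric about zero, and almost surely nonzero.
\item The entries of $b_l$ are IID and symmetric about zero, with finite variance $\Var{b_l}$. Zero biases are allowed.
\item The input $x_1$ and all the $W_l$ and $b_l$ are independent, and $\E\|x_1\|^2<\infty$.
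\end{itemize}
Since $T_{jj}\ge W_{ij}^2>0$, the entries of $\bar W$ are well defined and lie in $[-1,1]$. We omit the index $l$ when only one layer is involved.

\subsection{Symmetry of the Rescaling}

\begin{theorem}\label{th:sym}
Multiplying $W$ by a positive constant does not change $\bar W$. The entries of $\bar W$ have mean zero, share one variance $v$, and are uncorrelated.
\end{theorem}
\begin{proof}
Let $t>0$ and let $P,Q$ be signed permutation matrices. Replacing $W$ by $tPWQ$ turns $T$ into $t^2Q^\top TQ$, and hence $\bar W$ into $P\bar WQ$. This gives the first claim. Since $PWQ$ has the law of $W$, it also shows that $P\bar WQ$ has the law of $\bar W$. So the entries are symmetric and identically distributed. Two distinct entries differ in their row or in their column. Negating a row or column that contains just one of them negates their product, which therefore has mean zero.
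\end{proof}

Consequently, for every square-integrable vector $h$ independent of $W$ and every row $i$,
\begin{equation}\label{eq:iso}
\E(\bar Wh)_i^2=v\,\E\|h\|^2 .
\end{equation}

\subsection{ReLU Second Moment}

To \emph{flip} layer $l$ is to replace $(W_l,b_l)$ by $(-W_l,-b_l)$. This preserves the joint law of the input and the parameters, leaves the earlier layers alone, and negates $y_l$.

\begin{theorem}\label{th:rec}
The coordinates of $y_l$ have mean zero and a common variance $\Var{y_l}$. For $l\ge2$,
\[
\Var{y_l}=r_l\Var{y_{l-1}}+\Var{b_l},\qquad r_l:=\frac{n_lv_l}{2}.
\]
\end{theorem}
\begin{proof}
The flip shows that $y_l$ is symmetric. By \eqref{eq:iso}, each of its coordinates has variance $v_l\E\|x_l\|^2+\Var{b_l}$. Since $s^2=s_+^2+(-s)_+^2$ and $y_{l-1}$ is symmetric, $\E\|x_l\|^2=\frac12n_l\Var{y_{l-1}}$.
\end{proof}

\section{Rescaled Weight Variance}\label{sec:tw}

\subsection{Upper Bound}

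\begin{theorem}\label{th:upper}
For a $d\times n$ layer, $v\le1/\max(n,d)$.
\end{theorem}
\begin{proof}
With $G=W^\top W$, every $z\in\mathbb R^n$ satisfies
\[
\|Wz\|^2=\sum_{i,j}G_{ij}z_iz_j\le\sum_{i,j}|G_{ij}|\,\frac{z_i^2+z_j^2}{2}=\|T^{1/2}z\|^2 .
\]
Thus $\bar W$ has operator norm at most $1$, so each of its rows and columns has length at most $1$. The expected squared length of a row is $nv$, and that of a column is $dv$.
\end{proof}

Hence the forward factor $r_l$ and the backward factor $\hat r_l:=d_lv_l/2$ are both at most $1/2$.

\subsection{Forward Propagation}

\begin{theorem}[Decay]\label{th:decay}
The network does not depend on the scale of the initial weights. If $\Var{b_l}\le\beta$ for all $l$, then for all widths and every depth $L$,
\[
\Var{y_L}=\Var{y_1}\prod_{l=2}^Lr_l+\sum_{l=2}^L\Var{b_l}\prod_{k=l+1}^Lr_k
\;\le\;2^{-(L-1)}\Var{y_1}+2\beta .
\]
In particular, with zero biases the output variance tends to zero geometrically.
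\end{theorem}
\begin{proof}
The first claim is in Theorem~\ref{th:sym}. Iterating Theorem~\ref{th:rec} gives the identity. The inequality follows from $r_l\le\frac12$ and $1+\frac12+\frac14+\dots=2$.
\end{proof}

This completes the proof of \eqref{eq:main}. Its constants cannot be improved for all widths at once. Indeed, when $d=1$ the numbers $\bar W_{1j}^2=|W_{1j}|/\sum_k|W_{1k}|$ add up to $1$, so
\begin{equation}\label{eq:d1}
v=1/n\quad\text{and}\quad r=1/2\qquad(d=1).
\end{equation}
For identically distributed layers, the identity gives $\Var{y_L}\to\Var{b}/(1-r)$. The choice $\Var{b}=1-r$ therefore gives unit limiting variance, which is the bias rule of \citet{Juston2025}. The value $2\Var{b}$, which they display as the limit, is an upper bound for it.

A bias can keep the variance away from zero, but it cannot preserve the input.

\begin{theorem}\label{th:forget}
If two fixed inputs $x_1,x_1'$ pass through the same network, then
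\[
\E\|x_{L+1}-x'_{L+1}\|^2\le\|x_1-x_1'\|^2\prod_{l=1}^L\hat r_l\le2^{-L}\|x_1-x_1'\|^2 .
\]
\end{theorem}
\begin{proof}
The numbers $|s_+-t_+|$ and $|(-s)_+-(-t)_+|$ add up to $|s-t|$, so their squares add up to at most $(s-t)^2$. For $s=y_{l,i}$ and $t=y'_{l,i}$, flipping layer $l$ exchanges the two numbers. By \eqref{eq:iso},
\[
\E\|x_{l+1}-x'_{l+1}\|^2\le\tfrac12\E\|\bar W_l(x_l-x_l')\|^2=\hat r_l\,\E\|x_l-x_l'\|^2.\qedhere
\]
\end{proof}

\subsection{Backward Propagation}

Let $D_k$ be the diagonal matrix with entries $\mathbf 1\{y_{k,i}>0\}$. Backpropagation sends a gradient $\Delta x_{L+1}$ to $\Delta x_l=J^\top\Delta x_{L+1}$, where $J=D_L\bar W_L\cdots D_l\bar W_l$.

\begin{theorem}\label{th:back}
For every fixed unit vector $h$,
\[
\E\|Jh\|^2\le\prod_{k=l}^L\hat r_k\le2^{-(L-l+1)} .
\]
The first inequality is an equality if the bias laws have no atoms.
\end{theorem}
\begin{proof}
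Put $h_l=h$ and $h_{k+1}=D_k\bar W_kh_k$, so that $h_k$ depends only on the input and the layers before $k$. Flipping layer $k$ preserves $(\bar W_kh_k)_i^2$ and exchanges the disjoint events $y_{k,i}>0$ and $y_{k,i}<0$. Hence
\[
\E\|h_{k+1}\|^2\le\tfrac12\E\|\bar W_kh_k\|^2=\hat r_k\,\E\|h_k\|^2 .
\]
If the bias law has no atoms, then $y_{k,i}\ne0$ almost surely and equality holds.
\end{proof}

In the usual model, $\Delta x_{L+1}$ has centered IID coordinates and is independent of the network and its input. Taking $h$ to be a coordinate vector then gives $\Var{\Delta x_l}\le\Var{\Delta x_{L+1}}\prod_{k=l}^L\hat r_k$, whatever the bias variances.

\section{Generalized Normal Weights}\label{sec:gnd}

Wide layers lose much more than half of the variance. This section measures the loss, and nothing above depends on it. By Theorem~\ref{th:sym} we may normalize a weight $w$ so that $\E w^2=1$. Let $w_1,\dots,w_n\in\mathbb R^d$ be the columns of $W$, and set
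\[
c=(\E|w|)^2,\qquad B(t)=\frac1{d+t(n-1)\sqrt d}.
\]
The GND of shape $\alpha$ has density proportional to $e^{-|\Lambda x|^\alpha}$. Substituting $u=|\Lambda x|^\alpha$ in its moments gives
\[
c=\frac{\Gamma(2/\alpha)^2}{\Gamma(1/\alpha)\Gamma(3/\alpha)} .
\]
This is $1/2$, $2/\pi$ and $3/4$ for the Laplace, normal and uniform laws ($\alpha=1,2,\infty$).

We assume only that $w$ is \emph{symmetric unimodal}, meaning that its density is even and nonincreasing on $(0,\infty)$. Slicing the density horizontally shows that these are exactly the variables $RU$, with $U$ uniform on $[-1,1]$ and $R>0$ independent of $U$. The class is closed under independent sums, because a sum of two centered uniform variables has a trapezoidal density. For $w=RU$ we have $\E R=2\sqrt c$ and $\E R^2=3$, so $c\le3/4$.

\subsection{Absolute Value of a Weighted Sum}

Below, $g$ is a standard normal variable and $\mathbf g$ is a standard normal vector in $\mathbb R^d$. For the case $\alpha\le2$ only, we use a classical fact: a GND variable of shape $0<\alpha\le2$ has the law of $Vg$, with $V>0$ independent of $g$ \citep[see][]{ENT2018a}.

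\begin{theorem}\label{th:khin}
For all $a\in\mathbb R^d$ we have $\E|\ip a{w_1}|\ge\kappa\|a\|$, where $\kappa=\sqrt{8c/(3\pi)}$. For a GND with $\alpha\le2$, one may take $\kappa=\sqrt c$.
\end{theorem}
\begin{proof}
Let $Z$ be zero, or integrable and symmetric unimodal. The function $\psi(x)=\E|x+Z|$ is even and convex. For $x>0$ the ratio $\psi'(x)/x=\mathbb P(|Z|\le x)/x$ is nonincreasing, so $\psi$ is also a concave function of $x^2$. Write $g=R_0U$, where $\E R_0^2=3$. Jensen's inequality, first in $R$ and then in $R_0^2$, gives
\[
\E\psi(a_iRU)\ge\E\psi(2\sqrt c\,a_iU)\ge\E\psi\big(2\sqrt{c/3}\,a_iR_0U\big).
\]
Taking $Z$ to be the sum of the other terms, we may thus replace the coordinates of $w_1$ one at a time by independent copies of $2\sqrt{c/3}\,g$ without increasing $\E|\ip a{w_1}|$. The final value is $2\sqrt{c/3}\sqrt{2/\pi}\,\|a\|$.

If $w=Vg$, Jensen's inequality in the factors $V$ gives $\E|\ip a{w_1}|\ge\E V\,\E|g|\,\|a\|=\sqrt c\,\|a\|$.
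\end{proof}

\subsection{Ratio of Expectations}

In their width-dependent estimates, \citet{Juston2025} replace $v=\E[W_{11}^2/T_{11}]$ by
\[
\tilde v=\frac{\E W_{11}^2}{\E T_{11}}=\frac1{d+(n-1)\E|\ip{w_1}{w_2}|}.
\]
The next theorem proves their estimates for this quantity.

\begin{theorem}\label{th:proxy}
For all $n$ and $d$, $B(1)\le\tilde v\le B(c)$. For normal weights,
\[
\E|\ip{w_1}{w_2}|=\frac{2\,\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2)} .
\]
\end{theorem}
\begin{proof}
For normal weights, conditioning on $w_1$ gives $\sqrt{2/\pi}\,\E\|\mathbf g\|$, which is the stated value. In general $\E\ip{w_1}{w_2}^2=d$, which gives $\tilde v\ge B(1)$.

Jensen's inequality in the factors $R$ gives $\E|\ip{w_1}{w_2}|\ge4cM_d$, where $M_d=\E|\ip u{u'}|$ for independent uniform points $u,u'$ of $[-1,1]^d$. It remains to show that $M_d\ge\sqrt d/4$. Clearly $M_1=1/4$. For larger $d$, note that the largest $|u_i|$ has mean $d/(d+1)$. Given this maximum, the ratios of the other $|u_i|$ to it are independent and uniform on $[0,1]$.

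For $d=2$, direct integration gives $\E|su_1'+tu_2'|=s/2+t^2/(6s)$ when $0<t\le s$. Therefore $M_2=\frac23(\frac12+\frac1{18})=\frac{10}{27}>\sqrt2/4$.

For $d\ge3$, the number $\|u\|^2/d$ is the average of $(u_i^2+u_j^2+u_k^2)/3$ over all triples $i<j<k$. By concavity,
\[
\sqrt{3/d}\;\E\|u\|\ge\E\sqrt{u_1^2+u_2^2+u_3^2}=\frac34\,\E\sqrt{1+u_1^2+u_2^2}\ge\frac34\cdot\frac{4+4\sqrt2+\sqrt3}9>0.949 .
\]
The second inequality replaces each $u_i^2\in[0,1]$ by a $\{0,1\}$-valued variable with the same mean $1/3$. Theorem~\ref{th:khin}, applied to $\sqrt3\,u'$, now gives $M_d\ge\sqrt{2/(3\pi)}\,\E\|u\|>0.252\sqrt d$.
\end{proof}

The normal formula is exact for $\tilde v$, but not for $v$. At $d=1$ it gives $\tilde v=1/(1+2(n-1)/\pi)$, whereas $v=1/n$ by \eqref{eq:d1}. The true variance therefore needs its own argument.

\subsection{Bounding the True Variance}

\begin{theorem}\label{th:true}
Let $\kappa$ be as in Theorem~\ref{th:khin}, and put $K=\E\|w_1\|/\kappa+\kappa^{-2}-1$. Then $v\le B(\sqrt d/K)$. In particular, for every $n$:
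\begin{itemize}
\item[(a)] $v\le B(c)$ for $d\ge51$, and $v\le B(4c/5)$ for all $d$;
\item[(b)] $v\le B(c)$ for all $d$ if the law is a GND with $\alpha\le2$.
\end{itemize}
\end{theorem}
\begin{proof}
For $n=1$ this is Theorem~\ref{th:upper}, so let $m=n-1\ge1$. Put $A=\|w_1\|^2$ and $S=\sum_{j\ge2}|\ip{w_1}{w_j}|$. The first column of $\bar W$ has squared length $A/(A+S)$, so $1-dv=\E[S/(A+S)]$.

Let $\E_1$ denote expectation given $w_1$. Under it, the $m$ terms of $S$ are IID, with mean $\mu\ge\kappa\sqrt A$ and second moment $A$. By Cauchy--Schwarz,
\[
\E_1\frac S{A+S}\ge\frac{(\E_1S)^2}{A\,\E_1S+\E_1S^2}
=\frac m{m+A/\mu+A/\mu^2-1}
\ge\frac m{m+\sqrt A/\kappa+\kappa^{-2}-1}.
\]
The last expression is convex in $\sqrt A$, so $1-dv\ge m/(m+K)$. This rearranges to $v\le B(\sqrt d/K)$.

It remains to compare $cK$ with $\sqrt d$. By \eqref{eq:d1} we may assume $d\ge2$. Put $s=\sqrt c\le\sqrt3/2$, and note that $\E\|w_1\|\le\sqrt d$.

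(a) With $\lambda=\sqrt{3\pi/8}$ we have $cK\le\lambda s\sqrt d+\lambda^2-s^2$. For $d\ge3$ the right side increases on $0\le s\le\sqrt3/2$, so $cK\le0.94\sqrt d+0.4281$. This is at most $\frac54\sqrt d$, and at most $\sqrt d$ once $d\ge51$. For $d=2$, maximizing over $s$ gives $cK\le9\pi/16<\frac54\sqrt2$.

(b) Here $cK=s\,\E\|w_1\|+1-s^2$. For $d\ge4$ this is at most $s\sqrt d+2(1-s)\le\sqrt d$. For $d=2,3$, Jensen's inequality in the factors $V^2$, which have mean $1$, gives $\E\|w_1\|\le\E\|\mathbf g\|$. Maximizing over $s$ yields $cK\le1+(\E\|\mathbf g\|)^2/4$. The two values are $1+\pi/8<\sqrt2$ and $1+2/\pi<\sqrt3$.
\end{proof}

For square layers it follows that $r=O(n^{-1/2})$. The true variance obeys the bound $B(c)$ for all normal and Laplace layers, and for every GND at the widths $64$, $2048$ and $8192$ used in the networks of \citet{Juston2025}. For $\alpha>2$ and $2\le d\le50$, we have proved $\tilde v\le B(c)$ but only $v\le B(4c/5)$. We do not claim $v\le B(c)$ in that range, and the original argument, which concerns $\tilde v$, does not establish it. Theorem~\ref{th:decay} has no such restriction.

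\section{Conclusion}

This article has traced the decay of randomly initialized AOL and feedforward SLL networks to two facts. A contraction with sign and permutation symmetry cannot increase the mean square of a coordinate, and the ReLU then removes half of it. Neither the scale nor the shape of a symmetric IID weight law can prevent this. Symmetric biases restore the forward variance, but not the gradients or the dependence on the input. Avoiding the decay requires leaving these hypotheses, for example through identity initialization, a norm-preserving activation, or residual connections.

\end{document}
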